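\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\ent}{\overline{H}}
\newcommand{\DoF}{\mathsf{DoF}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\gen}[1]{\langle #1\rangle}
\DeclareMathOperator{\rk}{rk}

\title{Universality Below $K/2$ Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stotz et al., 2016, and G\"ul et al., 2018, tied the achievability of $1/2$ degree of freedom (DoF) per user in constant single-antenna interference channels to a simple algebraic condition. We show that every rational level $\theta\in(0,1/2)$ is, in contrast, universal. Take any subset of $[0,1]^p$ defined by a recursively enumerable list of inequalities $w\cdot x\geq 1$ with nonnegative rational $w$. There is a fully connected single-antenna Gaussian channel with algebraic gains in which this set describes, up to scale, exactly by how much $p$ users must fall short of $\theta$ when all other users achieve $\theta$. Hence DoF regions need not be polytopes, and the best DoF of one user, given those of the others, can be a noncomputable number. For such channels it is also undecidable whether the total DoF reach $\theta K$, even for a suitable fixed number $K$ of users. With sufficiently many antennas, the same holds at the level of $1/2$ DoF per antenna, already for four users.
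\end{abstract}

\section{INTRODUCTION}
Interference alignment \cite{CJ} yields $K/2$ degrees of freedom (DoF) in almost all constant single-antenna $K$-user interference channels (ICs) \cite{Mot}, but not in fully connected ones with rational gains \cite{EO}. The dependence of the DoF on the gains was expressed through information dimension by Wu et al. \cite{WSV}, with an extension to vector ICs in \cite{SBv}, and through Shannon entropy by Stotz and B\"olcskei \cite{SB}. These formulas involve an optimization over input distributions. At the level of $1/2$ DoF per user, the optimization can be replaced by an explicit injectivity condition on the gains. Stotz et al. \cite{Sto} proved this condition sufficient, and G\"ul et al. \cite{GBS,Gul} proved it necessary for almost all channel matrices. One would like to have similar descriptions of the DoF of channels that violate the condition, and of channels with several antennas.

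This paper shows that no effective description exists in either case. Our main result is a universality theorem. At any rational level below $1/2$, sections of DoF regions of fully connected single-antenna ICs realize all convex sets that can be defined by enumerating inequalities $w\cdot x\geq1$ with nonnegative rational $w$. The converse covers arbitrary codes, so these sections are determined exactly. We are not aware of an earlier constant IC with a non-polyhedral DoF region. It also follows that $1/2$ is the only rational level in $(0,1/2]$ at which a decidable criterion exists for algebraic gains. A second theorem shows that with four users and many antennas there is no decidable criterion at this level either.

The closest earlier results concern other quantities. Li \cite{Li} proved network coding undecidable. K\"uhne and Yashfe \cite{KY} and Yashfe \cite{Ya} did the same for almost multilinear and almost entropic matroids. Versions with a fixed number of variables, and universality results for entropy cones, appear in \cite{Bag,Univ}. These works can prescribe arbitrary joint entropies. An IC constrains only sums of independent inputs, and in a fully connected IC every input reaches every receiver. Wydaeghe \cite{Wy} constructed Gaussian ICs whose sum capacity at a fixed power is noncomputable. That construction rests on orthogonality at low signal-to-noise ratio and does not concern DoF. Like \cite{Wy}, we run infinitely many tests on geometrically shrinking parts of one space.

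Our starting point is the entropy balancing argument of \cite{GBS}. We develop it into a calculus in which codes generate genuine subspaces with a modular dimension function. The tools are entropic sumset inequalities \cite{Tao}, the strong functional representation lemma \cite{LEG}, and a passage to the limit in the spirit of \cite{Hru}. The constructions use Matiyasevich's theorem \cite{Mat}, von Staudt's encoding of equations by incidences (cf.\ \cite{KPY}), alignment chains of the kind found in \cite{MCJ}, and the encoding of equations by invariant subspaces (cf.\ \cite{Rei}).

\section{SYSTEM MODEL}
Our ICs have $K\geq3$ users and $M$ antennas at each terminal. Receiver $i$ observes
\[
Y_i=\sqrt{\mathsf{snr}}\sum_{j=1}^K\bH_{ij}X_j+Z_i .
\]
The matrices $\bH_{ij}\in\R^{M\times M}$ are constant and known to all terminals. The noise is standard Gaussian and independent across receivers and channel uses. Messages are independent, and codewords of length $n$ have energy at most $n$. We call $\bH=(\bH_{ij})$ \emph{fully connected} if every $\bH_{ij}$ is invertible. For $M=1$ we write $h_{ij}$ for $\bH_{ij}$.

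The \emph{DoF region} $\cD(\bH)$ consists of all limits of $R_k/(\frac12\log\mathsf{snr}_k)$, where $\mathsf{snr}_k\to\infty$ and the rate tuple $R_k$ is achievable at $\mathsf{snr}_k$. It is closed, and decreasing a coordinate to a nonnegative value preserves membership. The total number of DoF is
\[
\DoF(\bH)=\max_{d\in\cD(\bH)}\ \sum_{i=1}^K d_i ,
\]
which is the usual upper limit of the normalized sum capacity. Logarithms are to base $2$, and $\N$ includes $0$.

\section{MAIN RESULTS}
We first recall the condition of \cite{Sto} for $M=1$. It is equivalent to requiring that no direct gain lie in the field generated over $\Q$ by the cross gains \cite[Rem.~4]{Gul}. Call $\bH$ \emph{normalized} if $\bH_{23}=\mathbf I$ and $\bH_{i1}=\bH_{1i}=\mathbf I$ for $i\geq2$. Every fully connected single-antenna IC can be normalized by scaling rows and columns, which preserves the DoF \cite[Lem.~1]{EO}.

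For $p\geq1$, a set $\Sigma\subseteq\N\times\Q_{\geq0}^p$, and $\lambda\in\N$, put
\begin{equation}\label{eq:C}
\cC_\lambda=\{x\in[0,1]^p: w\cdot x\geq1\text{ whenever }(\lambda,w)\in\Sigma\}.
\end{equation}
Note that $0\in\cC_\lambda$ if and only if $\Sigma$ has no element with first coordinate $\lambda$.

\begin{theorem}\label{thm1}
Let $\theta\in(0,1/2)$ be rational and let $\Sigma\subseteq\N\times\Q_{\geq0}^p$ be recursively enumerable. There exist integers $K>p$ and $m$, a rational $\gamma\in(0,\theta)$, and $K\times K$ matrices $\bH_0,\bH_1$ over $\mathbb Z[2^{1/m}]$ such that, for every $\lambda\in\N$, the single-antenna IC $\bH(\lambda)=\bH_0+\lambda\bH_1$ is fully connected and has the following properties.
\begin{enumerate}
\item[(a)] For $x\in[0,1]^p$, the tuple
\[
(\theta-\gamma x_1,\dots,\theta-\gamma x_p,\theta,\dots,\theta)
\]
lies in $\cD(\bH(\lambda))$ if and only if $x\in\cC_\lambda$.
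\item[(b)] $\DoF(\bH(\lambda))\leq\theta K$, with equality if and only if $0\in\cC_\lambda$.
\end{enumerate}
\end{theorem}

\textit{Proof:} See Section \ref{sec:one}.

\begin{corollary}
For every rational $\theta\in(0,1/2)$, there is a fully connected single-antenna IC with algebraic gains whose DoF region has a planar section at level $\theta$ bounded in part by a hyperbola. In particular, this region is not a polytope. There is another such IC in which the largest DoF of user $1$, subject to all other users achieving $\theta$, is a noncomputable real number.
\end{corollary}
\begin{IEEEproof}
Take $\lambda=0$. The vectors $w=(r,1/r)$, $r\in\Q_{>0}$, give $\cC_0=\{x\in[0,1]^2:x_1x_2\geq1/4\}$. For the second claim, let $\alpha=\sum_{j\in J}4^{-j}$ with $J$ a recursively enumerable, nonrecursive set of positive integers. Let $w$ run through the reciprocals of the nonempty finite subsums. Then $\cC_0=[\alpha,1]$, and the largest DoF is $\theta-\gamma\alpha$.
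\end{IEEEproof}

\begin{corollary}
Fix a rational $\theta\in(0,1/2]$. For fully connected single-antenna ICs with real algebraic gains, the question whether $\DoF(\bH)\geq\theta K$ is decidable if and only if $\theta=1/2$. For $\theta<1/2$, it remains undecidable for a suitable fixed $K$ and a fixed number field.
\end{corollary}
\begin{IEEEproof}
For $\theta<1/2$, apply Theorem \ref{thm1}(b) to $\Sigma=J\times\{1\}$, with $J$ as above. For $\theta=1/2$, normalize $\bH$. The condition of \cite{Sto} is sufficient, and by Remark \ref{rem:half} below it is necessary. Membership in a number field is decidable.
\end{IEEEproof}

\begin{theorem}\label{thm2}
Let $K\geq4$ and let $J\subseteq\N$ be recursively enumerable. There exist $M$ and fully connected $K$-user $M$-antenna ICs $\bH(\lambda)$, $\lambda\in\N$, in which one gain equals $\lambda$ and all others are fixed integers, such that $\DoF(\bH(\lambda))=KM/2$ for $\lambda\notin J$ and $\DoF(\bH(\lambda))<KM/2$ for $\lambda\in J$.
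\end{theorem}

\textit{Proof:} See Section \ref{sec:two}.

\begin{remark}
The channels above are specially constructed, and the numbers $K$ in Theorem \ref{thm1} and $M$ in Theorem \ref{thm2} are large. We make no claim about three users with several antennas, or about irrationality of the total DoF.
\end{remark}

\section{BALANCING RESULTS}\label{sec:bal}
Fix a fully connected $\bH$ and $d\in\cD(\bH)$. Choose $\mathsf{snr}_k\to\infty$ and codes of length $n_k$ with vanishing error probability, in which user $i$ sends $(d_i+o(1))N_k$ bits, where $N_k=\frac{n_k}2\log\mathsf{snr}_k$. From now on, limits in $k$ and the symbol $o(\cdot)$ refer to a fixed nonprincipal ultrafilter, so that every bounded sequence has a limit.

A \emph{signal} is a sequence $\xi=(\xi_k)$ of finitely valued random $M\times n_k$ matrices with $\mathbb E\|\xi_k\|^2=\mathcal O(n_k\mathsf{snr}_k)$. All signals live on the probability space $[0,1]^{\N}$, and each $\xi_k$ depends on finitely many coordinates. Fresh randomness is therefore always available. The signals form a real vector space $\mathcal S$. We set
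\[
\ent(\xi)=\lim_k H(\fl{\xi_k})/N_k ,
\]
with entrywise rounding. We write $\xi*\eta$ for a sum of \emph{independent copies} of $\xi$ and $\eta$. Let $V_j$ be the signal formed by $\sqrt{\mathsf{snr}_k}$ times the codeword of user $j$ for a uniform message. The $V_j$ are independent.

\begin{lemma}
For all signals and all real $M\times M$ matrices $\mathbf A$, we have $0\leq\ent(\mathbf A\xi)\leq\ent(\xi)\leq M$ and
\begin{gather}
\ent(\xi+\eta)\leq\ent(\xi)+\ent(\eta),\quad \ent(\xi)\leq\ent(\xi*\eta),\label{eq:mon}\\
\ent(\xi*\eta*\zeta)+\ent(\zeta)\leq\ent(\xi*\zeta)+\ent(\eta*\zeta),\label{eq:kv}\\
\ent(\xi*(-\eta))+\ent(\zeta)\leq\ent(\xi*\zeta)+\ent(\eta*\zeta),\label{eq:ru}\\
\begin{split}
&\ent((\xi+\eta)*\zeta*\zeta)-\ent(\zeta*\zeta)\\
&\qquad\leq\ent(\xi*\zeta)+\ent(\eta*\zeta)-2\ent(\zeta).
\end{split}\label{eq:dep}
\end{gather}
If $U$ is the sum of some of the terms $\bH_{ij}V_j$, $j\neq i$, then
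\begin{equation}\label{eq:fano}
d_i\leq\ent(\bH_{ii}V_i+U)-\ent(U).
\end{equation}
In particular, $\ent(V_i)\geq d_i$ and $\ent(U)\leq M-d_i$.
\end{lemma}
\begin{IEEEproof}
We suppress $k$. The bound $\ent\leq M$ follows from the second moment condition. Given $\fl\xi$, each entry of $\fl{\mathbf A\xi}$ has $\mathcal O(1)$ possible values, so $\ent(\mathbf A\xi)\leq\ent(\xi)$. Likewise, interchanging rounding with sums or signs changes entropies by $\mathcal O(n)=o(N)$. Hence (\ref{eq:mon})--(\ref{eq:dep}) follow from their versions for discrete random variables. Of these, (\ref{eq:kv}) is the Kaimanovich--Vershik inequality and (\ref{eq:ru}) is the Ruzsa triangle inequality, see \cite{Tao}. Inequality (\ref{eq:dep}) is the data processing bound
\[
I(\xi,\eta;\xi+\zeta+\eta+\zeta')\leq I(\xi;\xi+\zeta)+I(\eta;\eta+\zeta'),
\]
with $\zeta,\zeta'$ i.i.d.\ and independent of $(\xi,\eta)$.

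For (\ref{eq:fano}), put $S=\bH_{ii}V_i+U$. The omitted interference is independent additive noise, so $I(V_i;Y_i)\leq I(V_i;S+Z_i)$. Since $S-\fl S$ has entries in $[0,1)$,
\begin{align*}
I(V_i;S+Z_i)&\leq I(V_i;\fl S)+h(S-\fl S+Z_i)-h(Z_i)\\
&\leq H(\fl S)-H(\fl U)+\mathcal O(n).
\end{align*}
Now apply Fano's inequality.
\end{IEEEproof}

Write $\xi\prec\eta$ if $\ent(\xi*\eta)=\ent(\eta)$. This relation depends only on the two laws and is preserved by invertible matrices. By (\ref{eq:mon}) and (\ref{eq:kv}), $\xi\prec\eta$ implies $\ent(\xi)\leq\ent(\eta)$ and $\xi\prec\eta*\zeta$ for every $\zeta$. It follows that $\prec$ is transitive, and that $\xi\prec\eta$ and $\xi'\prec\eta$ imply $\xi*\xi'\prec\eta$.

Call $\eta$ \emph{closed} if $\eta\prec\eta$. A closed $\eta$ generates the \emph{flat}
\[
\gen\eta=\{\xi\in\mathcal S:\xi\prec\eta\},\qquad \dim\gen\eta:=\ent(\eta).
\]
The dimension is well defined, being the maximum of $\ent$ on the flat. Every flat contains $\mathcal N=\gen0=\{\xi:\ent(\xi)=0\}$. If $\xi\prec\eta$ and $\ent(\xi)=\ent(\eta)$, then also $\eta\prec\xi$. Transitivity therefore gives the following balancing principle:
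\begin{equation}\label{eq:bal}
\begin{gathered}
\text{if }\ent(\xi)=\ent(\eta)=\ent(\xi*\eta),\text{ then}\\
\xi\text{ and }\eta\text{ are closed and }\gen\xi=\gen\eta .
\end{gathered}
\end{equation}
In particular, nested flats of equal dimension coincide. For invertible $\mathbf A$, the set $\mathbf A\gen\eta=\gen{\mathbf A\eta}$ is a flat of the same dimension as $\gen\eta$.

\begin{lemma}\label{lem:flat}
Let $\eta$ and $\zeta$ be closed. Then
\begin{enumerate}
\item[(a)] $\gen\eta$ is a $\Q$-linear subspace of $\mathcal S$;
\item[(b)] $\eta*\zeta$ is closed and $\gen{\eta*\zeta}=\gen\eta+\gen\zeta$;
\item[(c)] $\gen\eta\cap\gen\zeta$ is a flat of dimension $\ent(\eta)+\ent(\zeta)-\ent(\eta*\zeta)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Let $\xi,\xi'\in\gen\eta$ be arbitrarily dependent. By (\ref{eq:mon}) and (\ref{eq:dep}), $\ent((\xi+\xi')*\eta)\leq\ent(\eta*\eta)=\ent(\eta)$, so $\xi+\xi'\in\gen\eta$. By (\ref{eq:ru}), $-\eta\prec\eta$, and thus $-\xi\prec-\eta\prec\eta$. Hence $\gen\eta$ is a group. For an integer $r\neq0$, it contains $r\eta$, and (\ref{eq:bal}) gives $r\gen\eta=\gen\eta$.

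(b) Both $\eta$ and $\zeta$ are $\prec\eta*\zeta$. So $\eta*\zeta$ is closed, and its flat contains $\gen\eta+\gen\zeta$. Conversely, let $\xi\prec\eta*\zeta$. Take $\xi,\eta,\zeta$ independent and put $S=\fl\xi+\fl\eta+\fl\zeta$. Then $I(\xi;S)=o(N)$. By \cite[Th.~1]{LEG}, there is a finitely valued $W$, independent of $\xi$, with
\[
H(S|W)\leq I(\xi;S)+\log(I(\xi;S)+1)+4=o(N).
\]
We take $W$ conditionally independent of $(\eta,\zeta)$ given $(\xi,S)$. With fresh independent copies $\eta',\zeta'$, consider the five nonnegative functions of $w$
\begin{gather*}
H(S|W=w),\\
H(\fl\eta+\fl{\eta'}\mid W=w)-H(\fl{\eta'}),\\
H(\fl\zeta+\fl{\zeta'}\mid W=w)-H(\fl{\zeta'}),\\
\mathbb E[\|\eta\|^2\mid W=w],\qquad \mathbb E[\|\zeta\|^2\mid W=w].
\end{gather*}
The first three have mean $o(N)$, as $\eta$ and $\zeta$ are closed. The last two have mean $\mathcal O(n\,\mathsf{snr})$. By Markov's inequality, for each $k$ there is a $w$ at which each function is at most six times its mean. Conditioning on $W=w$ does not change the law of $\xi$. We can therefore construct signals $\tilde\eta,\tilde\zeta$ whose joint law with the given $\xi$ is that of $(\xi,\eta,\zeta)$ conditioned on $W=w$. Then $\tilde\eta\in\gen\eta$, $\tilde\zeta\in\gen\zeta$, and $\xi+\tilde\eta+\tilde\zeta\in\mathcal N$. Thus $\xi\in\gen\eta+\gen\zeta$.

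(c) Let $\delta$ be the claimed dimension. Every $\chi$ in the intersection has $\ent(\chi)\leq\delta$, by (\ref{eq:kv}) with $\chi$ as the common summand. Take $\eta,\zeta$ independent, put $S=\fl\eta+\fl\zeta$, and let $(\eta',\zeta')$ be a conditionally independent copy of $(\eta,\zeta)$ given $S$. The signal $\xi=\eta-\eta'$ differs from $\zeta'-\zeta$ by a matrix with bounded entries. By (a), it lies in the intersection. Moreover,
\begin{align*}
H(\fl\eta-\fl{\eta'})&\geq H(\fl\eta\mid S)\\
&=H(\fl\eta)+H(\fl\zeta)-H(S),
\end{align*}
so $\ent(\xi)=\delta$. For $\chi$ in the intersection, $\chi*\xi$ lies in it as well. Hence $\ent(\chi*\xi)\leq\delta$, that is, $\chi\prec\xi$. It follows that the intersection equals $\gen\xi$.
\end{IEEEproof}

At the level $1/2$, this calculus gives perfect alignment.

\begin{proposition}\label{prop}
Let $\bH$ be fully connected and normalized. Then $\DoF(\bH)\leq KM/2$. If equality holds, there are a real vector space $\cG\neq0$ and a $\Q$-subspace $A\subseteq\cG^M$ with
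\begin{equation}\label{eq:perfect}
\bH_{ij}A=A\ \ (i\neq j),\qquad A\oplus\bH_{ii}A=\cG^M .
\end{equation}
\end{proposition}
\begin{IEEEproof}
Let $U_i=\sum_{j\neq i}\bH_{ij}V_j$. For $j\neq i$, we have $d_j\leq\ent(V_j)\leq\ent(U_i)\leq M-d_i$, which proves the bound. If $\sum_i d_i=KM/2$, then $d_i+d_j=M$ for all $i\neq j$. As $K\geq3$, all terms in this chain then equal $M/2$.

By (\ref{eq:bal}), the signals $\bH_{ij}V_j$, $j\neq i$, generate one flat for each $i$. By the normalization, all these flats and all $\gen{V_j}$ are the same flat $\cA$. Now (\ref{eq:fano}) gives $\dim(\cA+\bH_{ii}\cA)=M$. This sum is thus $\mathcal S$, and Lemma \ref{lem:flat}(c) gives $\cA\cap\bH_{ii}\cA=\mathcal N$. The nonzero space $\mathcal S/\mathcal N$ is a module over $\R^{M\times M}$, hence of the form $\cG^M$. Take $A=\cA/\mathcal N$.
\end{IEEEproof}

\begin{remark}\label{rem:half}
For $M=1$, this gives the conclusion of \cite{GBS} with no exceptional set. Suppose that (\ref{eq:perfect}) holds and $h_{ii}=P/Q$, with $P,Q\neq0$ in the ring generated by the cross gains. Then $PA=h_{ii}QA\subseteq A\cap h_{ii}A=0$. So $A=0$, contradicting $\cG\neq0$.
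\end{remark}

\section{OPERATOR EQUATIONS}
A \emph{gate system} consists of a finite set of variables, among them three distinct ones named $0,1,\ell$, and a finite set of quadruples $(c,c_1,c_2,c_3)$ of variables, called gates. A \emph{solution at} $\lambda\in\N$ is a family of linear maps $T_c$ on a $\Q$-vector space $E\neq0$ with $T_0=0$, $T_1=1$, $T_\ell=\lambda$, and
\begin{equation}\label{eq:gate}
T_c=T_{c_1}+T_{c_2}T_{c_3}\quad\text{for every gate.}
\end{equation}
An \emph{$\varepsilon$-solution of size $n$} is defined in the same way with $E=\Q^n$, except that the two sides of (\ref{eq:gate}) may differ by a matrix of rank at most $\varepsilon n$.

A solution is \emph{measured} if $E$ carries a family of subspaces, called measurable, and a real function $\rk$ on this family, with the following properties. The family contains $0$ and $E$ and is closed under sums. The function $\rk$ is monotone, subadditive, and additive on direct sums, with $\rk E=1$. Each $T_c$ maps measurable subspaces to measurable subspaces without increasing $\rk$.

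\begin{lemma}\label{lem:gates}
Let $\Sigma$ be as in Theorem \ref{thm1}. There exist a gate system with distinguished variables $v_1,\dots,v_p$ and a rational $\mu\in(0,1)$ such that the following holds for all $\lambda\in\N$ and $x\in[0,1]^p$.
\begin{enumerate}
\item[(a)] If $x\in\cC_\lambda$, then for each $\varepsilon>0$ there are $\varepsilon$-solutions at $\lambda$ of arbitrarily large size $n$ with $\operatorname{rank}T_{v_i}\leq(\mu x_i+\varepsilon)n$ for all $i$.
\item[(b)] If a measured solution at $\lambda$ has $\rk(T_{v_i}E)\leq\mu x_i$ for all $i$, then $x\in\cC_\lambda$.
\item[(c)] If a solution at $\lambda$ has $T_{v_i}=0$ for all $i$, then $0\in\cC_\lambda$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Consider the set of tuples $(\lambda,\alpha_0,\beta_0,\dots,\alpha_p,\beta_p)$ of natural numbers such that, for some $(\lambda,w)\in\Sigma$,
\[
2^{\alpha_0-\alpha_i}3^{\beta_0-\beta_i}\geq w_i,\qquad i=1,\dots,p.
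\]
This set is recursively enumerable. By Matiyasevich's theorem \cite{Mat}, it is the projection of the set of natural zeros of an integer polynomial $P$ with some additional arguments.

Let $\nu\in\N^k$ list all arguments of $P$ other than $\lambda$, followed by two new coordinates $\alpha,\beta$. Put
\[
R(\lambda,\nu)=P^2+(\alpha-\alpha_0)^2+(\beta-\beta_0)^2 .
\]
Let $\nu^{(i)}$ be $\nu$ with its last two coordinates replaced by $\alpha_i,\beta_i$. Set $r_j=2$ for $j<k$ and $r_k=3$, and define
\[
\pi(\nu)=\prod_{j=1}^k r_j^{-\nu_j},\qquad \mu=\prod_{j=1}^k(1-r_j^{-1})=\frac1{3\cdot2^{k-2}} .
\]
The products of integer powers of $2$ and $3$ are dense in $\R_{\geq0}$. Therefore $x\in\cC_\lambda$ if and only if
\begin{equation}\label{eq:test}
\sum_{i=1}^p\pi(\nu^{(i)})\,x_i\geq\pi(\nu)\quad\text{whenever }R(\lambda,\nu)=0 .
\end{equation}

\textit{The equations.} The unknown operators are $y=(y_1,\dots,y_k)$; $\sigma_{jb},\tau_{jb}$ for $1\leq j\leq k$, $1\leq b\leq r_j$; $f_l,f_l'$ for $1\leq l\leq1/\mu$; $u_i,v_i,g_i,z_i$ for $1\leq i\leq p$; and $e,z,z_0$. Let $1_j$ be the $j$-th unit vector. For all indices we impose the following, where equations containing the tuple $y$ as a factor are read componentwise:
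\begin{gather}
ye=0,\quad e+z_0\textstyle\sum_jy_j=1,\quad \textstyle\sum_lf_lef_l'=1,\label{eq:r1}\\
y\sigma_{jb}=\sigma_{jb}(y+1_j),\quad \textstyle\sum_b\tau_{jb}\sigma_{jb}=1,\label{eq:r2}\\
y\tau_{jb}=\tau_{jb}(y-1_j),\quad \sigma_{jb}\tau_{jb'}y_j=\delta_{bb'}y_j,\label{eq:r3}\\
\tau_{jb}u_i=u_i\tau_{jb},\quad v_i=eu_i,\quad g_i=u_ig_i,\label{eq:r4}\\
yg_i=g_iy^{(i)},\quad \textstyle\sum_{i=1}^pz_ig_i+zR(\lambda,y)=1 .\label{eq:r5}
\end{gather}
The factors in each monomial of $R$ are taken in a fixed order. To obtain gates, move negative terms to the other side and introduce a variable for each intermediate sum and product. Sums, products, and equalities are all instances of (\ref{eq:gate}).

(a) Fix $L$. Let $\Omega_j$ be the $\Q$-vector space whose basis consists of the words of length at most $L$ over $r_j$ letters. The operator $y_j$ multiplies a word by $L$ minus its length. The operator $\sigma_{jb}$ deletes a final letter $b$ and annihilates all words not ending in $b$. The operator $\tau_{jb}$ appends $b$, except that it annihilates words of length $L$.

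Let these operators act on their respective factors of $E=\Omega_1\otimes\dots\otimes\Omega_k\otimes\Q^L$, and put $n=\dim_{\Q} E$. Let $u_i$ act on the last factor as a projection of rank $\lceil x_iL\rceil$. The space $E$ is the direct sum of the joint eigenspaces $E_\nu$ of $y$, for $\nu\in\{0,\dots,L\}^k$. If $n_0$ is the dimension of $E_0$, then $E_\nu$ has dimension $\pi(\nu)n_0$. Also $n_0\geq\mu n$, and $n_0/n\to\mu$ as $L\to\infty$.

Let $e$ be the projection onto $E_0$ along the other eigenspaces, and put $v_i=eu_i$. Since $\sum_jy_j$ is invertible on the other eigenspaces and $n_0\geq\mu n$, we can solve (\ref{eq:r1}) for $z_0,f_l,f_l'$.

On each $E_\nu$ with $R(\lambda,\nu)\neq0$, set $g_i=0$ and $z=1/R(\lambda,\nu)$. On each $E_\nu$ with $R(\lambda,\nu)=0$, set $z=0$. By (\ref{eq:test}), we can choose an injection $(g_1,\dots,g_p)$ of this $E_\nu$ into the external direct sum of the spaces $u_iE_{\nu^{(i)}}$. A left inverse defines $z_i$ on $u_iE_{\nu^{(i)}}$. For fixed $i$, distinct zeros $\nu$ have distinct $\nu^{(i)}$, so these definitions are compatible and $z_i$ extends to $E$.

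All equations now hold exactly, except $\sum_b\tau_{jb}\sigma_{jb}=1$. That equation fails only on the empty word, with an error of rank at most $2^{-L}n$. Give the intermediate variables their exact values and let $L\to\infty$.

(b) Let $E_\nu=\{\xi\in E:y_j\xi=\nu_j\xi\text{ for all }j\}$. We first show that each $E_\nu$, $\nu\in\N^k$, contains a measurable $F$ with
\begin{equation}\label{eq:low}
\rk F\geq\mu\,\pi(\nu).
\end{equation}
For $\nu=0$, take $F=eE$ and use (\ref{eq:r1}). If $F\subseteq E_\nu$ is measurable, then by (\ref{eq:r2}) the space $F'=\sum_b\sigma_{jb}F$ lies in $E_{\nu+1_j}$, and $F\subseteq\sum_b\tau_{jb}F'$. Hence $\rk F'\geq\rk F/r_j$, and (\ref{eq:low}) follows by induction.

Next we show that every measurable $G\subseteq E_\nu\cap u_iE$ satisfies
\begin{equation}\label{eq:up}
\rk G\leq\pi(\nu)\rk(v_iE).
\end{equation}
For $\nu=0$, (\ref{eq:r1}) gives $G=eG\subseteq v_iE$. If $\nu_j\geq1$, then by (\ref{eq:r3}) and (\ref{eq:r4}) the space $G'=\sum_b\tau_{jb}G$ lies in $E_{\nu-1_j}\cap u_iE$. On $E_\nu$ we have $\sigma_{jb}\tau_{jb'}=\delta_{bb'}$. So the sum defining $G'$ is direct, and each summand has the same value of $\rk$ as $G$. Thus $\rk G'=r_j\rk G$, and (\ref{eq:up}) follows by induction.

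Now let $R(\lambda,\nu)=0$ and take $F\subseteq E_\nu$ as in (\ref{eq:low}). By (\ref{eq:r4}) and (\ref{eq:r5}),
\begin{equation}\label{eq:cover}
g_iF\subseteq E_{\nu^{(i)}}\cap u_iE,\qquad F\subseteq\textstyle\sum_iz_ig_iF .
\end{equation}
Combining (\ref{eq:low})--(\ref{eq:cover}) gives (\ref{eq:test}).

(c) The same two inductions, without $\rk$, show that every $E_\nu$ is nonzero and every $E_\nu\cap u_iE$ is zero. If $R(\lambda,\nu)=0$, then (\ref{eq:cover}) with $F=E_\nu$ is a contradiction. So (\ref{eq:test}) is vacuous.
\end{IEEEproof}

\section{PROOF OF THEOREM \ref{thm1}}\label{sec:one}
Take the gate system of Lemma \ref{lem:gates}. For each variable $c$, add the gates $(c,0,1,c)$ and $(c,0,c,1)$, which hold automatically. Write $\theta=a/(2a+q)$ with integers $a\geq2$ and $q\geq4$, and put
\begin{gather*}
m=2a+q+2,\quad s=2^{1/m},\quad L=a+q+1,\\
\gamma=\mu/(2a+q),\quad \phi=(s-1)(s-2)(s-3),\\
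\phi_i=\phi/(s-i),\quad \psi=1+(\lambda-1)(s-1).
\end{gather*}
A group of ``frame'' users will force the signals to behave like polynomials in $s$ with vector coefficients. The values of these polynomials at $1,2,3$ then serve as coordinates in a projective plane, where incidences express the gates.

\subsection{The channel}
Introduce \emph{points} $A_c,B_c,C_c$ for each variable $c$, a point $G_g$ for each gate $g$, and three further symbols $E_1,E_2,E_3$. The \emph{incidences} are the triples
\begin{equation}\label{eq:inc}
\begin{gathered}
(A_c;E_1,E_2),\quad (B_c;E_2,E_3),\\
(C_c;E_1,E_3),\quad (C_0;E_1,E_2),\\
(G_g;A_{c_3},E_3),\quad (G_g;C_c,E_2),\quad (G_g;C_{c_1},B_{c_2}),
\end{gathered}
\end{equation}
where in the last line $g=(c,c_1,c_2,c_3)$.

We first describe a base channel, denoting users and their inputs by the same letters. It has \emph{frame users} $F_j$ and, for each point $P$, \emph{point users} $X_{P,j}$, where $j\in\mathbb Z/L\mathbb Z$. Put
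\[
W_j^l=\sum_{i=0}^ls^iF_{j+i},\quad S_P=\sum_jX_{P,j},\quad \kappa=\phi W_0^{q-2},
\]
for $0\leq l\leq a+q$. Also put $[P]=X_{P,0}$ and $[E_i]=\phi_iF_{q-2+i}$. Each point user has a \emph{type}. The users of $A_c,C_c,G_g$ have type $1$ and those of $B_c$ have type $2$, except that $X_{A_1,1}$ has type $2$ and $X_{B_1,1}$ has type $3$.

A receiver is specified by its direct gain, its \emph{prescribed interference}, and a \emph{default gain} with which it hears all remaining users. Users other than frame and point users are called \emph{testers}, and have direct gain $s^{a+q+2}$. There are three classes of users.

\textit{Class 0} consists of the frame users. User $F_{j+a+q}$ has direct gain $s^{a+q}$, prescribed interference $W_j^q$, and default gain $1$.

\textit{Class 1} consists of the following families, each indexed by $j\in\mathbb Z/L\mathbb Z$.
\begin{itemize}
\item[(1a)] For each point $P$, the users $X_{P,j}$. If $X_{P,j}$ has type $i$, it has direct gain $1$, prescribed interference $(s-i)s^{a-1}W_j^q$, and default gain $(s-i)s^{a-1}$.
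\item[(1b)] For each point $P$, testers with prescribed interference $S_P+W_j^q$ and default gain $1$.
\item[(1c)] For each user $V$ of class 2 and each $0\leq i\leq q$, testers with prescribed interference $s^iV+W_j^q$ and default gain $1$.
\end{itemize}

\textit{Class 2} consists of testers with default gain $\phi$, one for each of the following prescribed interferences:
\begin{itemize}
\item[(2a)] $S_P+\phi W_0^{q-1}$, for each point $P$;
\item[(2b)] $\kappa+[P]+[P']+[P'']$, for each incidence $(P;P',P'')$;
\item[(2c)] $\kappa+\psi[A_1]+[A_\ell]+[E_3]$;
\item[(2d)] $\kappa+[A_{v_i}]+[E_1]+[E_3]$, for $i=1,\dots,p$.
\end{itemize}
The testers (2d) are the users $1,\dots,p$ of the theorem.

To obtain $\bH(\lambda)$, replace each user of class 0 by $b_0$ copies and each user of class 1 by $b_1$ copies. The numbers $b_0,b_1$ are fixed below. Copies inherit all gains of the original, and copies of the same user hear each other with their default gain.

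Every gain is a nonzero integer polynomial in $s$ of degree less than $m$. Since $s$ has degree $m$ over $\Q$, the channel is fully connected. Only $\psi$ depends on $\lambda$.

\subsection{Achievability}
Let $x\in\cC_\lambda$ and take an $\varepsilon$-solution of size $n$ from Lemma \ref{lem:gates}(a). In $(\Q^n)^3$, let $E_i$ be the $i$-th factor, and put
\begin{gather*}
A_c=\{(u,T_cu,0)\},\quad B_c=\{(0,u,T_cu)\},\\
C_c=\{(u,0,T_cu)\},\quad G_g=\{(u,T_{c_3}u,T_cu)\},
\end{gather*}
where $u$ ranges over $\Q^n$. If a user of $P$ has type $i$, then $P$ projects bijectively onto $E_i$. The three spaces in any incidence span at most $(2+\varepsilon)n$ dimensions.

Let $R_l$ be the space of polynomials in an indeterminate $t$, of degree less than $l$, with coefficients in $\Q^n$. Put $\operatorname{ev}f=(f(1),f(2),f(3))$. This map is onto $(\Q^n)^3$ for $l\geq3$. We regard the gains as polynomials in $t$ and assign transmit spaces as follows. Users of the point $P$ get $\{f\in R_{a+2}:\operatorname{ev}f\in P\}$. The $i$-th tester (2d) gets a subspace of $R_a$ of dimension $\fl{(a-\mu x_i)n}$. All other users get $R_a$. All these spaces lie in $R_{a+2}$ and, apart from (2d), have dimension $an$.

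As $q\geq4$, the total interference, including the terms with default gains, lies in the following spaces.
\begin{itemize}
\item Class 0, (1b), and (1c): $R_{a+q}$.
\item (1a), type $i$: $(t-i)t^{a-1}R_{a+q}$.
\item (2a): $\{f\in R_{a+q+2}:\operatorname{ev}f\in P\}$.
\item (2b), (2c), and (2d): $\{f\in R_{a+q+1}:\operatorname{ev}f\in\Lambda\}$, where $\Lambda$ is $P+P'+P''$, $A_\ell+E_3$, and $A_{v_i}+E_1+E_3$, respectively.
\end{itemize}
For (2c) we used $\psi(1)=1$ and $\psi(2)=\lambda$. These spaces have dimension at most $(a+q+\varepsilon)n$, or at most $(a+q+\mu x_i+\varepsilon)n$ in case (2d).

At every receiver, the desired space meets the interference space only in $0$. For frame users and testers, this follows by comparing degrees. For a point user of type $i$, an element of the intersection has the form $f=(t-i)t^{a-1}f_1$ with $\deg f_1\leq1$. Then $f(i)=0$ forces $\operatorname{ev}f=0$. So $f_1$ has two zeros and vanishes. Thus each receiver sees a space of dimension at most $D=(2a+q+\varepsilon)n$, whose elements determine the desired component.

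We turn this into a real alignment scheme, as in \cite{Mot}. Fix an integer basis of each transmit space. Each user forms a combination $f$ of its basis with independent uniform coefficients in $\{1,\dots,N\}$, and sends a constant multiple of $N^{-1}\rho\cdot f(s)$. Here $\rho\in[0,1]^n$ is common to all users, and the common constant is chosen to meet the power constraint. Implied constants below may depend on everything except $N$ and $\rho$.

The differences of possible received polynomials have integer coefficients of size $\mathcal O(N)$ and degree less than $m$. There are $\mathcal O(N^D)$ of them. If such a difference $f$ is nonzero, then some entry of $f(s)$ is a nonzero algebraic integer whose conjugates are $\mathcal O(N)$. Its norm is at least $1$ in modulus, so the entry is at least a constant times $N^{1-m}$ in modulus. The set of $\rho$ with $|\rho\cdot f(s)|<N^{-D-m}$ therefore has measure $\mathcal O(N^{-D-1})$. For large $N$, some $\rho$ avoids all these sets.

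Take $N=\fl{\mathsf{snr}^{1/(2(D+m+2))}}$. The noiseless received values are then separated by a constant times $N$, so each receiver recovers its symbol with probability tending to one. By Fano's inequality and random coding over these symbols, a user with a transmit space of dimension $r$ achieves $r/(D+m+2)$ DoF. Letting $\varepsilon\to0$ and $n\to\infty$ yields the tuple in (a).

\subsection{Converse}
Let $d\in\cD(\bH(\lambda))$, and use the signals of Section \ref{sec:bal}. Among the copies of each base user $u$, select one with the largest DoF $d_u$. From now on, the letters $F_j,X_{P,j},V$ denote the signals of the selected copies. We multiply $\ent$ and $\dim$ by $2a+q$, and call $\Delta_u=a-(2a+q)d_u$ the \emph{deficit} of $u$. If $U_u$ is the prescribed interference of $u$, then (\ref{eq:fano}) gives
\begin{equation}\label{eq:def}
\begin{gathered}
\ent(V_u)\geq a-\Delta_u,\qquad \ent(U_u)\leq a+q+\Delta_u,\\
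\ent(h_{uu}V_u+U_u)-\ent(U_u)\geq a-\Delta_u .
\end{gathered}
\end{equation}

\textit{Step 1: The sum bound.} In this step, implied constants depend only on $a$, $q$, and the number of base users. Let $\Delta_0$ be the average deficit of the frame users, and let $f(l)$ be the average of $\ent(W_j^l)$ over $j$. Apply (\ref{eq:kv}) with $\xi=F_j$, $\eta=s^{l+1}F_{j+l+1}$, and $\zeta=sW_{j+1}^{l-1}$. Averaging shows that $f$ is concave on $\{0,\dots,a+q\}$. By (\ref{eq:def}) and (\ref{eq:mon}),
\begin{gather*}
f(0)\geq a-\Delta_0,\qquad f(q)\leq a+q+\Delta_0,\\
f(a+q)-f(q)\geq a-\Delta_0 .
\end{gather*}
The first $q$ increments of $f$ thus have mean at most $1+2\Delta_0/q$, and the last $a$ have mean at least $1-\Delta_0/a$. Since the increments are nonincreasing, $\Delta_0\geq0$ and every increment is $1+\mathcal O(\Delta_0)$. Hence
\begin{equation}\label{eq:f}
f(l)=a+l+\mathcal O(\Delta_0),\qquad 0\leq l\leq a+q .
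\end{equation}

The $j$-th member $u$ of a family in class 1 has $\ent(U_u)\geq\ent(W_j^q)$. So the average deficit of each family is at least $-\mathcal O(\Delta_0)$. Let $\varepsilon_1$ be the sum of the absolute values of these averages, and let $\Delta_1$ be the total deficit of class 1. Then
\begin{equation}\label{eq:e1}
\varepsilon_1\leq\Delta_1/L+\mathcal O(\Delta_0).
\end{equation}

For a user $V$ of class 2 and $0\leq l\leq q$, put
\[
g(l)=\max_{0\leq i\leq l}\ \frac1L\sum_j\ent(s^iV+W_j^l).
\]
The testers (1c) give $g(q)\leq a+q+\varepsilon_1$. For $0\leq i<l\leq q$, apply (\ref{eq:kv}) with the same $\xi,\eta$ as before and $\zeta=s(s^iV+W_{j+1}^{l-1})$. This yields $f(l+1)+g(l-1)\leq2g(l)$. By (\ref{eq:f}) and downward induction, $g(l)\leq a+l+\mathcal O(\Delta_0+\varepsilon_1)$. In particular,
\begin{equation}\label{eq:g0}
\begin{split}
a-\Delta_V\leq\ent(V)&\leq\frac1L\sum_j\ent(V+F_j)\\
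&\leq a+\mathcal O(\Delta_0+\varepsilon_1).
\end{split}
\end{equation}

Let $\Delta_2$ and $\varepsilon_2$ be the sums of $\Delta_V$ and $|\Delta_V|$ over class 2. By (\ref{eq:g0}), $\varepsilon_2\leq\Delta_2+\mathcal O(\Delta_0+\varepsilon_1)$. In view of (\ref{eq:e1}), we can fix first $b_1$ and then $b_0$, independently of $\lambda$ and $d$, so large that
\begin{equation}\label{eq:weights}
b_0L\Delta_0+b_1\Delta_1+\Delta_2\geq\Delta_0+\varepsilon_1+\varepsilon_2\geq0 .
\end{equation}
Since we selected the best copies, the left side is at most $(2a+q)(\theta K-\sum_{i=1}^Kd_i)$. This proves $\DoF(\bH(\lambda))\leq\theta K$.

\textit{Step 2: The frame.} Assume from now on that either $d$ is the tuple in (a) for some $x\in[0,1]^p$, or $\sum_id_i=\theta K$. In the second case set $x=0$. To finish the proof of both (a) and (b), we must show that $x\in\cC_\lambda$.

In both cases $\Delta_0=\varepsilon_1=0$, the $i$-th tester (2d) has deficit $\mu x_i$, and all other users of class 2 have deficit $0$. In the second case this follows from (\ref{eq:weights}). Take a tester $V$ from (2a). By (\ref{eq:g0}), $\ent(V+F_j)=\ent(V)=a$ for all $j$. As $f(0)=a$, also $\ent(F_j)=a$ for all $j$. By (\ref{eq:bal}), all $F_j$ generate the same flat $\cA$. Lemma \ref{lem:flat} and (\ref{eq:f}) now give, for all $j$ and $0\leq l\leq a+q$,
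\[
\gen{W_j^l}=\cP_l:=\cA+s\cA+\dots+s^l\cA,\quad \dim\cP_l=a+l .
\]
By (\ref{eq:def}), each user of class 0 or 1 then has nonnegative deficit. The averages vanish, so all these deficits are $0$.

Since $\cA$ is a $\Q$-subspace, identities between sums of spaces of rational polynomials in $s$ carry over to the corresponding multiples of $\cA$. Put
\[
\cK=\gen\kappa=\phi\cP_{q-2},\qquad \mathcal E_i=\cK+\phi_i\cA=\phi_i\cP_{q-1}.
\]
The sum of the two $\mathcal E_j$ with $j\neq i$ is $(s-i)\cP_q$, and the sum of all three is $\cP_{q+1}$. For a flat $\mathcal X$ between $\cK$ and $\cP_{q+1}$, call $\mathcal X/\cK$ \emph{measurable} and set
\[
\rk(\mathcal X/\cK)=\dim\mathcal X-(a+q-2).
\]
By Lemma \ref{lem:flat}, measurable spaces are closed under sums and intersections, and $\rk$ is modular and strictly monotone. With $E_i=\mathcal E_i/\cK$, we obtain
\[
\cP_{q+1}/\cK=E_1\oplus E_2\oplus E_3,\qquad \rk E_i=1 .
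\]
We also have $\phi\cP_{q-1}+\cP_{q+1}=\cP_{q+2}$. Comparing dimensions gives
\begin{equation}\label{eq:cap}
\phi\cP_{q-1}\cap\cP_{q+1}=\cK .
\end{equation}

\textit{Step 3: The points.} Fix a point $P$. The testers (1b) show that $S_P$, and hence each $X_{P,j}$, lies in $\cP_q$. Apply (\ref{eq:kv}) with $\xi=\phi W_0^{q-1}$, $\eta=W_0^{q+1}$, and $\zeta=S_P*\kappa$. The tester (2a) and $\kappa\prec\xi$ give $\ent(\xi*\zeta)\leq a+q$. Also $\ent(\eta*\zeta)=a+q+1$ and $\ent(\xi*\eta)=a+q+2$. Therefore
\begin{equation}\label{eq:pup}
\ent(S_P*\kappa)\leq a+q-1 .
\end{equation}

Let $X=X_{P,j}$ have type $i$, and put $\chi=(s-i)W_0^{a+q-1}$, so that $\ent(\chi)=2a+q-1$. The prescribed interference $U$ of $X$ satisfies $U\prec\chi$ and $\ent(U)=a+q$. By (\ref{eq:def}),
\[
\ent(X*\chi)=\ent(X*\chi*U)\geq\ent(X*U)\geq2a+q .
\]
Together with (\ref{eq:kv}), this implies
\begin{equation}\label{eq:plow}
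\ent(X*\zeta)\geq\ent(\zeta)+1\quad\text{for all }\zeta\prec\chi .
\end{equation}
Take $\zeta=\kappa$ in (\ref{eq:plow}) and compare with (\ref{eq:pup}). Each $X_{P,j}*\kappa$ has entropy $a+q-1$. Since $\kappa$ is closed, so does the independent sum of any two of them with distinct $j$. By (\ref{eq:bal}), they all generate one flat $\mathcal U_P$, and $\cK\subseteq\mathcal U_P\subseteq\cP_{q+1}$.

We denote $\mathcal U_P/\cK$ again by $P$. Then $\rk P=1$. By (\ref{eq:plow}) with $\zeta=(s-i)W_0^q$, the space $P$ is a complement of the sum of the two $E_j$ with $j\neq i$. Thus $P$ projects bijectively onto $E_i$ whenever one of its users has type $i$.

\textit{Step 4: The gates.} For an incidence $(P;P',P'')$, the tester (2b) gives $\rk(P+P'+P'')\leq2$. Go through (\ref{eq:inc}) in order. In each case $P'\cap P''=0$, by Step 3 and the earlier incidences, and therefore $P\subseteq P'+P''$.

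Consequently $A_c,B_c,C_c$ are the graphs of linear maps
\[
\alpha_c:E_1\to E_2,\quad\beta_c:E_2\to E_3,\quad\omega_c:E_1\to E_3,
\]
with $\omega_0=0$. The maps $\alpha_1,\beta_1$ are bijective, because $A_1$ and $B_1$ each have users of two types. For a gate $g=(c,c_1,c_2,c_3)$, its first two incidences give $G_g=\{u+\alpha_{c_3}u+\omega_cu:u\in E_1\}$. The third then gives
\begin{equation}\label{eq:vs}
\omega_c=\omega_{c_1}+\beta_{c_2}\alpha_{c_3}.
\end{equation}
The added gates show that $\omega_c=\beta_1\alpha_c=\beta_c\alpha_1$. Define $T_c=\alpha_1^{-1}\alpha_c$ on $E_1$. Then $\omega_c=\beta_1\alpha_1T_c$ and $\beta_{c_2}\alpha_{c_3}=\beta_1\alpha_1T_{c_2}T_{c_3}$. So (\ref{eq:vs}) is equivalent to (\ref{eq:gate}), and $T_0=0$, $T_1=1$.

To identify $T_\ell$, let $\mathcal L=\mathcal U_{A_\ell}+\mathcal E_3$, a flat of dimension $a+q$. The tester (2c) gives $\psi[A_1]\in\mathcal L$. As $\psi\kappa\in\phi\cP_{q-1}$, we get $\psi\,\mathcal U_{A_1}\subseteq\mathcal L+\phi\cP_{q-1}$. By (\ref{eq:cap}),
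\[
\psi\,\mathcal U_{A_1}\cap\cP_{q+1}\subseteq\mathcal L .
\]
Each $u+\alpha_1u\in A_1$ has a representative $\phi_1\xi_1+\phi_2\xi_2$ with $\xi_1,\xi_2\in\cA$. Its product with $\psi$ is
\[
\phi_1\xi_1+\lambda\phi_2\xi_2+(\lambda-1)\phi\,(\xi_1+\xi_2),
\]
which lies in $\cP_{q+1}$ and represents $u+\lambda\alpha_1u$. Hence $u+\lambda\alpha_1u\in A_\ell+E_3$, that is, $T_\ell=\lambda$.

\textit{Step 5: The ranks.} Let $F\subseteq E_1$ be measurable. The graph of $\alpha_c$ over $F$ is the measurable space $\Gamma=A_c\cap(F+E_2)$. Since $\Gamma\oplus E_2=F\oplus E_2$, we have $\rk\Gamma=\rk F$. The image $\alpha_cF=(\Gamma+E_1)\cap E_2$ is measurable, and $\alpha_cF\oplus E_1=\Gamma+E_1$ gives $\rk(\alpha_cF)\leq\rk F$. The same argument applies to $\alpha_1^{-1}$, whose graph is $A_1$. Hence $(T_c)$ is a measured solution on $E_1$.

Finally, the $i$-th tester (2d) has deficit $\mu x_i$, so (\ref{eq:def}) yields
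\[
2+\rk(\alpha_{v_i}E_1)=\rk(A_{v_i}+E_1+E_3)\leq2+\mu x_i .
\]
Thus $\rk(T_{v_i}E_1)\leq\mu x_i$ for all $i$. Lemma \ref{lem:gates}(b) gives $x\in\cC_\lambda$, which completes the proof of Theorem \ref{thm1}.

\section{PROOF OF THEOREM \ref{thm2}}\label{sec:two}
Apply Lemma \ref{lem:gates} with $p=1$ and $\Sigma=J\times\{1\}$, and add the gate $(v_1,0,0,0)$. The resulting system has $\varepsilon$-solutions for every $\varepsilon>0$ if $\lambda\notin J$, and no solution if $\lambda\in J$. Let $r$ be its number of gates.

\textit{The channel.} We group the antennas into blocks: one block of size $2$ for each variable, one of size $4$ for each gate, and $2r$ blocks of size $1$. The first coordinate of each block is called \emph{free}, and the others \emph{dependent}. There are $M/2$ coordinates of each kind. Let $\mathbf E$ send the $i$-th free unit vector to the $i$-th dependent one and annihilate the dependent unit vectors. Every direct matrix is $\mathbf G=\mathbf I+\mathbf E$.

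Let $\mathbf D$ multiply the $b$-th block by $b$, for $b=1,2,\dots$. Define $\mathbf N_1,\dots,\mathbf N_4$ on a vector $(u,v,w,y)$ in the block of a gate $(c,c_1,c_2,c_3)$ by
\begin{align*}
\mathbf N_1&:\ (u,v)\text{ in block }c_3,&\mathbf N_2&:\ (v,w)\text{ in block }c_2,\\
\mathbf N_3&:\ (u,y)\text{ in block }c_1,&\mathbf N_4&:\ (u,y+w)\text{ in block }c .
\end{align*}
In addition, $\mathbf N_1$ maps the entry $u$ of one chosen block of size $1$ to the vector with components $(u,0)$, $(u,u)$, $(u,\lambda u)$ in the blocks $0$, $1$, $\ell$. The maps vanish on all other blocks, so $\mathbf N_i^2=0$. Set
\begin{gather*}
\bH_{24}=\mathbf D,\quad\bH_{32}=\mathbf I+\mathbf N_1,\quad\bH_{34}=\mathbf I+\mathbf N_2,\\
\bH_{42}=\mathbf I+\mathbf N_3,\quad\bH_{43}=\mathbf I+\mathbf N_4,
\end{gather*}
and let all other cross matrices be $\mathbf I$. This IC is fully connected and normalized. By Proposition \ref{prop}, it has at most $KM/2$ DoF.

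\textit{The case $\lambda\notin J$.} Take an $\varepsilon$-solution of size $n$ and code over $n$ channel uses. Let $U\subseteq(\R^n)^M$ be the direct sum of the spaces $\{(u,T_cu)\}$ in the variable blocks, the spaces $\{(u,T_{c_3}u,T_{c_2}T_{c_3}u,T_{c_1}u)\}$ in the gate blocks, and $\R^n$ in each remaining block. Every user sends Gaussian inputs in $U$.

The matrices $\mathbf D,\mathbf N_1,\mathbf N_2,\mathbf N_3$ map $U$ into itself. So all interference lies in $U+\mathbf N_4U$, which has dimension at most $Mn/2+r\varepsilon n$. Since $U$ projects onto the free coordinates, $U+\mathbf GU=U+\mathbf EU$ is the whole space. Projecting out the interference thus leaves each user at least $M/2-r\varepsilon$ DoF. Now let $\varepsilon\to0$.

\textit{The case $\lambda\in J$.} Suppose that $\DoF(\bH(\lambda))=KM/2$, and take $A\subseteq\cG^M$ as in (\ref{eq:perfect}). The matrix $\mathbf G$ leaves the free coordinates unchanged, so $A+\mathbf GA=\cG^M$ shows that $A$ projects onto them. An element of $A$ whose free coordinates vanish is fixed by $\mathbf G$, and hence lies in $A\cap\mathbf GA=0$. Thus $A$ is a graph over the free coordinates.

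The projections onto the blocks are rational polynomials in $\mathbf D$. So $A$ is the direct sum of its block components, each of which is a graph over its first coordinate. The component in block $c$ defines a $\Q$-linear map $T_c$ on $\cG$.

We have $\mathbf N_iA\subseteq A$ for all $i$. Applied to the chosen block of size $1$, this gives $T_0=0$, $T_1=1$, and $T_\ell=\lambda$. For every gate and every $u\in\cG$, the space $A$ contains a vector $(u,v,w,y)$ in the block of that gate. The four inclusions give $v=T_{c_3}u$, $w=T_{c_2}v$, $y=T_{c_1}u$, and $y+w=T_cu$. Hence $(T_c)$ is a solution at $\lambda$. This contradiction completes the proof of Theorem \ref{thm2}.

\begin{thebibliography}{99}
\bibitem{CJ} V. R. Cadambe and S. A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{Mot} A. S. Motahari, S. Oveis-Gharan, M.-A. Maddah-Ali, and A. K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
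\bibitem{EO} R. H. Etkin and E. Ordentlich, ``The degrees-of-freedom of the $K$-user Gaussian interference channel is discontinuous at rational channel coefficients,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{WSV} Y. Wu, S. Shamai (Shitz), and S. Verd\'u, ``Information dimension and the degrees of freedom of the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{SBv} D. Stotz and H. B\"olcskei, ``Degrees of freedom in vector interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{SB} D. Stotz and H. B\"olcskei, ``Characterizing degrees of freedom through additive combinatorics,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{Sto} D. Stotz, S. A. Jafar, H. B\"olcskei, and S. Shamai (Shitz), ``Canonical conditions for $K/2$ degrees of freedom,'' in \emph{Proc. IEEE ISIT}, 2016.
\bibitem{GBS} R. G\"ul, H. B\"olcskei, and S. Shamai (Shitz), ``Necessary conditions for $K/2$ degrees of freedom,'' in \emph{Proc. IEEE ISIT}, 2018, arXiv:1805.03100.
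\bibitem{Gul} R. G\"ul, D. Stotz, S. A. Jafar, H. B\"olcskei, and S. Shamai (Shitz), ``Canonical conditions for $K/2$ degrees of freedom,'' arXiv:2006.02310.
\bibitem{Li} C. T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.
\bibitem{KY} L. K\"uhne and G. Yashfe, ``On entropic and almost multilinear representability of matroids,'' arXiv:2206.03465.
\bibitem{Ya} G. Yashfe, ``On the recognition problem for limits of entropy functions,'' arXiv:2509.06302.
\bibitem{Bag} ``Undecidability of bag query containment and unconditional linear information inequalities,'' arXiv:2612.24918.
\bibitem{Univ} ``Universal linear images of entropy and rank cones,'' arXiv:2612.24922.
\bibitem{Wy} R. Wydaeghe, ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.
\bibitem{Tao} T. Tao, ``Sumset and inverse sumset theory for Shannon entropy,'' \emph{Combin. Probab. Comput.}, vol. 19, 2010.
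\bibitem{LEG} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{Hru} E. Hrushovski, ``On pseudo-finite dimensions,'' \emph{Notre Dame J. Form. Log.}, vol. 54, 2013.
\bibitem{Mat} Y. V. Matiyasevich, \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{KPY} L. K\"uhne, R. Pendavingh, and G. Yashfe, ``Von Staudt constructions for skew-linear and multilinear matroids,'' \emph{Combinatorial Theory}, vol. 3, 2023.
\bibitem{MCJ} H. Maleki, V. R. Cadambe, and S. A. Jafar, ``Index coding: An interference alignment perspective,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{Rei} M. Reineke, ``Every projective variety is a quiver Grassmannian,'' \emph{Algebr. Represent. Theory}, vol. 16, 2013.
\end{thebibliography}
\end{document}
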